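\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SO}{\operatorname{SO}}
\newcommand{\SE}{\operatorname{SE}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\g}{\mathfrak g}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\xm}{\xi_{\rm m}}

\begin{document}
\title{The Trade-off between Memory and Global Convergence Time for Velocity Bias Observers on Compact Simple Matrix Groups in Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
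\maketitle

\begin{abstract}
We determine how fast an observer with a given memory can reduce a large constant velocity bias of an invariant kinematic system on a compact simple matrix group, when the state is measured in white noise. Let $d$ be the dimension of the group, $B$ the bound on the bias and $\sigma^2$ the noise intensity, and let $K=B\sigma^2\to\infty$. In the worst case over persistently exciting motions with no prescribed speed limit, the least time in which $m=K^\alpha$ bits, $0<\alpha\le1$, suffice to halve the bias uncertainty is $\sigma^2\min\{K/m^{1/d},(K/m)^d\}$, up to a factor $K^{o(1)}$. The lower bound holds for all observers with that memory. It is attained by two observers built from a linear filter in the ambient Euclidean space. On a torus of any dimension the corresponding time is $\sigma^2K/m$, so non-commutativity makes global estimation polynomially slower. The result is illustrated with the rotation group.
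\end{abstract}

\section{Introduction}
Let $G\subset\SO(n)$ be a compact connected matrix group of dimension $d\ge1$ with Lie algebra $\g$. We study the system
\begin{equation}\label{sys}
\dot g=g\xi,\qquad \xm=\xi+b,\qquad \|b\|\le B,
\end{equation}
where $\xm$ is the measured velocity and $b\in\g$ is an unknown constant. The state is observed through
\begin{equation}\label{meas}
dY=g\,dt+\sigma\,dW,
\end{equation}
where $W$ is a standard Brownian motion in $\R^{n\times n}$.

For $\sigma=0$, Chang \cite{Chang} showed that a continuous observer of fixed order estimates $(g,b)$ globally and exponentially. His observer evolves in $\R^{n\times n}\times\g$, which avoids the topological obstruction of \cite{BB}. We ask what remains of global exponential convergence when $\sigma>0$. The relevant parameter is
\[
K=B\sigma^2 .
\]
It is the angle through which the bias can turn the state during the time $\sigma^2$ that the sensor needs to resolve the state. At any fixed noise level, a statement that is global in the bias must cover large $K$.

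We show that, if $\g$ is simple, the best worst-case time for halving the bias uncertainty with $m=K^\alpha$ bits of memory, $0<\alpha\le1$, is
\begin{equation}\label{law}
\sigma^2\min\left\{\frac{K}{m^{1/d}},\ \Big(\frac Km\Big)^{d}\right\}K^{o(1)} .
\end{equation}
The worst case is taken over persistently exciting motions, with no speed limit fixed in advance. Thus the data reveal the bias in time $\sigma^2K^{o(1)}$, but every observer of fixed order and logarithmic word length needs time $\sigma^2K^{1-o(1)}$. Additional memory helps much less than on a torus, where \eqref{law} holds with $d$ replaced by $1$.

The related literature has three parts. In observer theory, local bias observers on the group were given in \cite{KTML}, hybrid global ones in \cite{WT}, and observers based on embedding in \cite{Chang,SC,LS}. These works prove convergence of particular designs for noiseless measurements. In signal detection, adding the energies of short coherent integrations is a standard device; see for instance \cite{BC}. Our first observer adapts it to $G$, and our second adapts the equally standard device of storing one demodulated band at a time. In learning theory, Shamir \cite{Shamir} proved a trade-off of the form time $\times$ memory for finding one biased coordinate among many. The torus case follows from his method, and we include it only for comparison. Memory lower bounds based on truncating the posterior are due to Raz \cite{Raz} and Garg, Raz and Tal \cite{GRT}. They were extended to noisy labels in \cite{GKLR} and recast in terms of a truncated likelihood in \cite{HD}. See also \cite{GHPS} for planted structures.

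To our knowledge, the law \eqref{law} is new, and its lower bound is the main contribution. The proof shows that a fast motion on a simple group can turn any chosen linear functional of $b$ into the frequency of the measured signal. The observer then receives noisy samples of a Radon transform. We bound what it can retain from them by truncating the likelihood, as in \cite{Raz,GRT,HD}, but at a level that depends on the digits of the time index, and by sieving the hypotheses at every time scale. The borrowed tools are coherent averaging \cite{HW,WRJB}, a weak form of the Radon transform estimate of Oberlin and Stein \cite{OS}, the matrix Chernoff method of \cite{AW}, and a dichotomy in the spirit of \cite{BG}. We prove the versions we need.

Section \ref{sec:main} states the results and presents the two observers. Section \ref{sec:ex} specializes them to $\SO(3)$, and Section \ref{sec:con} concludes. The longer proofs are in the Appendix.

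\section{Main Results}\label{sec:main}
Matrices carry the inner product $\langle X,X'\rangle=\tr(X^TX')$ and its norm. The map $\Ad_gv=gvg^{-1}$ is an isometry of $\g$. We write $x_+=\max\{x,0\}$, and $|S|$ for the Lebesgue measure of a set $S$. The letter $C$ and the symbol $O(\cdot)$ refer to constants that depend only on $G$ and on the fixed parameters of the statement at hand. Throughout, $K$ is sufficiently large.

\subsection{The Optimal Convergence Time}
Fix $0<\gamma\le1/2$ and $0<\delta\le1/2$. The velocity $\xi$ is a bounded measurable function whose bound is not prescribed, as in \cite{SC}. A fast motion can average the bias out, so some excitation is required.

\begin{assumption}\label{as:PE}
With $\theta=\gamma/(2B)$, for all $t\ge0$ and $v\in\g$,
\[
\frac1{\sigma^2}\int_t^{t+\sigma^2}\Big\|\frac1\theta\int_s^{s+\theta}\Ad_{g(r)}v\,dr\Big\|^2ds\ \ge\ \gamma^2\|v\|^2 .
\]
\end{assumption}

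This always holds on a torus. On any $G$ it holds if $\|\xi\|\le B_\xi$ with $B_\xi\theta\le1-\gamma$, because the inner average is then within $B_\xi\theta\|v\|$ of $\Ad_{g(s)}v$. In particular, it holds if $\|\xi\|\le B$.

\begin{definition}\label{def:obs}
The intervals $[(i-1)/B,i/B]$, $i\ge1$, are called ticks. An $m$-bit observer has a state in $\{0,1\}^m$. At the end of each tick, the state is replaced by a measurable function of the previous state, of $\xm$ on the tick, and of the increments of $Y$ on the tick. The estimate $\bar b$ is a function of the state. All these functions may depend on $i$, $B$, $\sigma$ and an independent random seed.

Let $T^*(m)$ be the least $T\in B^{-1}\mathbb N$ for which some $m$-bit observer achieves
\[
\PP\big(\|\bar b(T)-b\|\le\delta B\big)\ge 2/3
\]
along every trajectory of \eqref{sys} that satisfies Assumption \ref{as:PE}.
\end{definition}

Thus $T^*$ plays the role of the time constant of global convergence. Computation within a tick is unrestricted. The definition covers any continuous, hybrid or randomized observer whose state is stored with finite word length at the end of each tick; then $m$ is the order times the word length. Some restriction on precision is unavoidable, since one real number can encode the whole past.

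\begin{theorem}\label{th:main}
Let $\g$ be simple, let $\gamma\le d^{-3/2}/2$, and fix $\alpha>0$. Then, as $K\to\infty$,
\[
T^*(\lceil K^\alpha\rceil)=\sigma^2K^{\beta_d(\alpha)+o(1)},
\]
where
\[
\beta_d(\alpha)=\begin{cases}
1-\alpha/d,&0<\alpha\le d/(d+1),\\
d(1-\alpha),&d/(d+1)\le\alpha\le1,\\
0,&\alpha\ge1.
\end{cases}
\]
The lower bound already holds for motions with $\|\xi\|\le CBK^8$.
\end{theorem}
\begin{proof}
See Appendix. The upper bound comes from Theorems \ref{th:I} and \ref{th:II}, and the lower bound from Theorem \ref{th:radon}.
\end{proof}

\begin{proposition}\label{pr:torus}
Fix $\alpha>0$. If $G$ is a torus, then $T^*(\lceil K^\alpha\rceil)=\sigma^2K^{(1-\alpha)_++o(1)}$. The lower bound in this formula holds on every $G$, already for motions with $\|\xi\|\le B$.
\end{proposition}
\begin{proof}
See Appendix.
\end{proof}

\subsection{Observer I}
For a candidate bias $c\in\g$, let $\Phi_c(s,t)\in G$ solve $\partial_t\Phi_c=\Phi_c(\xm-c)$ with $\Phi_c(s,s)=\Id$. On an interval $I=[t_0,t_1]$ of length $\tau$, run the linear filter
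\begin{equation}\label{filter}
d\bar A_c=\bar A_c(\xm-c)\,dt+\tau^{-1}dY,\qquad \bar A_c(t_0)=0,
\end{equation}
in $\R^{n\times n}$. Put $h_c(t)=g(t)\Phi_c(0,t)^{-1}$, and let $\bar h_c(I)$ be the mean of $h_c$ over $I$. The final value of the filter is
\begin{align}
\bar A_c(I)&=\frac1\tau\int_IdY(s)\,\Phi_c(s,t_1)\nonumber\\
&=\big(\bar h_c(I)+\sigma\tau^{-1/2}\Xi\big)\Phi_c(0,t_1),\label{out}
\end{align}
where $\Xi$ is a standard Gaussian matrix. For $c=b$ the function $h_c$ is constant, so $\bar h_c(I)$ lies on $G$. For a wrong $c$ it lies inside the convex hull of $G$ and has smaller norm. This suggests giving $c$, on consecutive intervals $I_1,\dots,I_p$ of length $\tau$, the score
\begin{equation}\label{score}
\mathcal E(c)=\frac1p\sum_{i=1}^p\|\bar A_c(I_i)\|^2 .
\end{equation}

\begin{lemma}\label{le:gap}
Let $\mathcal V(c)=n-p^{-1}\sum_i\|\bar h_c(I_i)\|^2$ and $\kappa=\gamma^4\delta^2/1024$. Then $\mathcal V(c)\le\tau^2\|c-b\|^2$. There is a constant $\ell_0$ such that, under Assumption \ref{as:PE}, $\mathcal V(c)\ge4\kappa$ whenever $B\tau\ge\ell_0$, $p\tau\ge\sigma^2$, $\|c\|\le B$ and $\|c-b\|>\delta B$.
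\end{lemma}
\begin{proof}
Since $\|h_c\|^2=n$, the number $\mathcal V(c)$ is the mean over $i$ of the variance of $h_c$ on $I_i$. With $v=c-b$ we have $\dot h_c=(\Ad_gv)h_c$, so $\|\dot h_c\|=\|v\|$. This gives the first claim.

The increment $h_c(s+\theta)-h_c(s)$ is within $\theta^2\|v\|^2/2$ of $(\int_s^{s+\theta}\Ad_gv\,dr)h_c(s)$, and $\theta\|v\|\le\gamma$. Its root mean square over any window of length $\sigma^2$ is therefore at least $\gamma\theta\|v\|/2\ge8\sqrt\kappa$. Disjoint such windows cover at least half of $\bigcup I_i$. If $s$ and $s+\theta$ lie in the same $I_i$, compare both values with $\bar h_c(I_i)$. Otherwise bound the squared increment by $4n$. This yields $32\kappa\le4\mathcal V(c)+4n\theta/\tau$, and the second claim follows.
\end{proof}

Let $\mathcal N_\tau$ be a $(\sqrt\kappa/\tau)$-net in the ball $\|c\|\le B$ with $O((B\tau)^d)$ points. Under the conditions of Lemma \ref{le:gap}, a maximizer of $\mathcal E$ over $\mathcal N_\tau$ is within $\delta B$ of $b$ provided that, for some number $\mathcal E_0$,
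\begin{equation}\label{good}
|\mathcal E(c)+\mathcal V(c)-\mathcal E_0|\le\kappa\quad\text{for all }c\in\mathcal N_\tau .
\end{equation}

Observer I has an integer parameter $\ell$. It takes $\tau=\ell/B$ and $p=\lceil C(K/\ell)^2\log K\rceil$, accumulates \eqref{score} for all $c\in\mathcal N_\tau$ in parallel, and returns a maximizer.

\begin{theorem}\label{th:I}
On any $G$, under Assumption \ref{as:PE} and for $\ell_0\le\ell\le K$, Observer I achieves $\|\bar b-b\|\le\delta B$ with probability at least $1-1/K$, using
\[
m=O(\ell^d\log K),\qquad T=O(\sigma^2(K/\ell)\log K).
\]
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\begin{corollary}\label{co:fixed}
On every $G$, if $C\log K\le m\le K^{o(1)}$, then $T^*(m)=\sigma^2K^{1+o(1)}$.
\end{corollary}
\begin{proof}
Take $\ell$ constant in Theorem \ref{th:I}, and let $\alpha\to0$ in the lower bound of Proposition \ref{pr:torus}.
\end{proof}

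\subsection{Observer II}
Observer II takes $p=1$ and $\tau=\lceil CK\log K\rceil/B$. Fix $\eta>0$ and an integer $q\ge5/\eta$. Cover the ball $\|c\|\le B$ by $O(\ell^d)$ cubes of side $B/\ell$. The cubes are treated one after another, each during its own interval $I$ of length $\tau$, as follows.
\begin{enumerate}
\item Cut $I$ into pieces of $\lfloor\ell K^{-\eta}\rfloor$ ticks, the last one possibly shorter.
\item For each piece $[s_0,s_1]$ and each of the $(q+1)^d$ nodes $c$ of a regular grid in the cube, store $\Phi_c(s_0,s_1)$ and $\tau^{-1}\int_{s_0}^{s_1}dY(s)\Phi_c(s,s_1)$.
\item At the end of $I$, go through the points $c\in\mathcal N_\tau$ of the cube. Interpolate the stored matrices at $c$, and compose the pieces to obtain an approximation of $\bar A_c(I)$. Keep only the best candidate seen so far and its score.
\end{enumerate}

\begin{theorem}\label{th:II}
On any $G$, under Assumption \ref{as:PE} and for $K^\eta\le\ell\le K$, Observer II achieves $\|\bar b-b\|\le\delta B$ with probability at least $1-1/K$, using
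\[
m=O(K^{1+\eta}\ell^{-1}\log^2K),\qquad T=O(\sigma^2\ell^d\log K).
\]
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\begin{remark}
Both observers can be iterated: take $\delta=1/2$, subtract $\bar b$ from $\xm$, and halve $B$. Given $\eta>0$, let $K_0$ be a large constant, and suppose that Assumption \ref{as:PE} holds with $2^{-i}B$ in place of $B$ whenever $2^{-i}K\ge K_0$. The times and failure probabilities of the stages are bounded by geometric series. Hence the accuracy $K_0/\sigma^2$, which does not depend on $B$, is reached with probability at least $1-2/K_0$, in time $O(\sigma^2K^{\beta_d(\alpha)+\eta})$ and with $O(K^\alpha\log K)$ bits.
\end{remark}

\subsection{Lower Bound}
The lower bound rests on the following statistical problem, in which the group no longer appears. Let $\Omega$ be the unit ball of $\R^d$. Let $D,k,J,m$ be positive integers and $L\ge1$, with $J,L\le k^D$, and put $\epsilon=k^{-4}$. Let $V\subset L^2(\R)$ be a space of right-continuous step functions supported in $[-2,2]$, with $\dim V\le k^D$.

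\begin{assumption}\label{as:radon}
Under $\PP$, the random elements $a_1,W_1,\dots,a_J,W_J$ are independent, and each $a_j$ is uniform on the unit sphere of $\R^d$. The random function $\zeta_j\in V$ is determined by $W_j$, and
\begin{equation}\label{subg}
|\zeta_j|\le1,\qquad \E e^{\langle f,\zeta_j\rangle}\le e^{\|f\|^2/(2L)}\quad(f\in L^2(\R)).
\end{equation}
\end{assumption}

In particular $\E\zeta_j=0$. For $x\in\Omega$, let $\PP_x$ have density $\prod_j(1+\epsilon\zeta_j(a_j\cdot x))$ with respect to $\PP$.

\begin{theorem}\label{th:radon}
Let $d\ge3$, let $k\ge k_0(d,D)$, and let Assumption \ref{as:radon} hold. Let $Z_0$ be constant and $Z_j=f_j(Z_{j-1},a_j,W_j)\in\{0,1\}^m$, with arbitrary measurable $f_j$. Let $\mathrm{TV}(x)$ be the total variation distance between the laws of $Z_J$ under $\PP_x$ and $\PP$. Then
\[
\int_\Omega\mathrm{TV}(x)\,dx\le\frac{Jm^d+mJ^d}{L^d}+\frac{C(d,D)}{k}.
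\]
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

The term $mJ^d$ corresponds to Observer I, and the term $Jm^d$ to Observer II.

\section{Example: Application to $\SO(3)$}\label{sec:ex}
For $G=\SO(3)$, the bias is a gyro bias, and the rows of $dY$ are noisy body-frame measurements of three orthonormal reference vectors. Here $d=3$, and Theorem \ref{th:main} applies with any $\gamma\le0.09$. The table gives the exponent $\beta$ in $T^*=\sigma^2K^{\beta+o(1)}$ for $m=\lceil K^\alpha\rceil$, together with the exponent for the torus of the same dimension.
\[
\begin{array}{c|cccccc}
\alpha&\to0&1/4&1/2&3/4&9/10&1\\\hline
\SO(3)&1&11/12&5/6&3/4&3/10&0\\
\SO(2)^3&1&3/4&1/2&1/4&1/10&0
\end{array}
\]
Observer I has the optimal exponent up to $m=K^{3/4}$, and Observer II from there on. At the transition, every observer on $\SO(3)$ is slower than the best observer on the torus by a factor of at least $K^{1/2-o(1)}$.

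The lower bound also applies to any observer on $\SE(3)$ that must succeed along the pure rotations satisfying Assumption \ref{as:PE}. Pure translations behave quite differently. There the bias is the slope of a line observed in white noise, and least squares estimates it with variance $12\sigma^2/T^3$ per coordinate. An observer of fixed order therefore needs only the time $O(\sigma^2K^{-2/3})$.

\section{Conclusion}\label{sec:con}
Embedding a compact group in Euclidean space makes global convergence possible, but in noise its speed is limited by memory. For simple groups we have found the exact exponent of this limit, and shown that linear filters in the ambient space, combined with a selection step, attain it. The results are asymptotic in $K$ and leave a factor $K^{o(1)}$ undetermined. The sharp lower bound uses fast motions. For motions with $\|\xi\|\le B$ on a simple group, the exponent lies between $(1-\alpha)_+$ and $\beta_d(\alpha)$, and we have not determined it.

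\appendix

\subsection*{Proof of Theorem \ref{th:I}}
\begin{proof}
We have $\sigma^2/\tau=K/\ell\ge1$ and $p\tau\ge\sigma^2$. By \eqref{out}, for fixed $c$ the terms of \eqref{score} are independent, with means $\|\bar h_c(I_i)\|^2+n^2K/\ell$ and subexponential norms $O(K/\ell)$. By Bernstein's inequality \cite{BLM}, $\mathcal E(c)$ deviates from its mean by more than $\kappa/2$ with probability at most $2\exp(-p\ell^2/(CK^2))$. Choose the constant in $p$ large. A union bound over $\mathcal N_\tau$ then gives \eqref{good}, with $\kappa/2$ in place of $\kappa$, with probability at least $1-K^{-2}$. The running time is $p\tau$.

The observer stores $O(\ell^d)$ numbers. There are at most $K^C$ ticks, and all stored numbers are at most $K^C$ in modulus outside an event of probability $K^{-2}$. The filter \eqref{filter} propagates rounding errors by orthogonal matrices. Hence $O(\log K)$ bits per number change the scores by only $o(1)$.
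\end{proof}

\subsection*{Proof of Theorem \ref{th:II}}
\begin{proof}
The net has $O((K\log K)^d)$ points. Choose the constant in $\tau$ large. Then, with probability at least $1-K^{-2}$, the noise term in \eqref{out} has norm at most $\kappa/(10\sqrt n)$ for every $c\in\mathcal N_\tau$. The exact scores then satisfy \eqref{good} with $\mathcal E_0=n$ and with $\kappa/2$ in place of $\kappa$. Lemma \ref{le:gap} holds on every interval of length $\tau$, so different cubes may use different intervals.

The propagators are orthogonal, so variation of constants shows that the $j$th derivatives of $c\mapsto\Phi_c(s,t)$ in unit directions have operator norm at most $(t-s)^j$. If $s$ and $t$ lie in one piece, this map is therefore within $O(K^{-\eta(q+1)})$ of its Taylor polynomial of degree $q$ on the cube. Lagrange interpolation on the grid reproduces that polynomial and has bounded weights. Its error is thus $O(K^{-4})$.

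There are $O(K^{1+\eta}\ell^{-1}\log K)\le K^2$ pieces. Using $\Phi_c(s,t')=\Phi_c(s,t)\Phi_c(t,t')$, step 3 computes $\tau^{-1}\int_IdY(s)\tilde\Phi_c(s)$, where $\tilde\Phi_c(s)$ is a deterministic product of interpolants within $O(K^{-2})$ of $\Phi_c(s,t_1)$. The result differs from $\bar A_c(I)$ by a Gaussian matrix whose mean and standard deviations are $O(K^{-2})$. Hence all scores change by $o(1)$, with probability at least $1-K^{-2}$. Rounding is handled as before. The observer stores $O(1)$ numbers per piece and uses $O(\ell^d)$ intervals.
\end{proof}

\subsection*{Proof of Theorem \ref{th:radon}}
All expectations in this proof are under $\PP$, and constants depend only on $d$ and $D$. We begin with three auxiliary estimates.

\emph{Compression.} Let $M$ be a random element of a Hilbert space with $\E e^{\langle f,M\rangle}\le e^{v\|f\|^2/2}$ for all $f$. If $Z$ takes at most $2^m$ values, then
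\begin{equation}\label{compress}
\E\|\E[M|Z]\|^2\le2vm .
\end{equation}
Indeed, put $M_z=\E[M|Z=z]$. Jensen's inequality gives $\PP(Z=z)e^{\langle f,M_z\rangle}\le e^{v\|f\|^2/2}$. The choice $f=M_z/v$ gives $\|M_z\|^2\le-2v\log\PP(Z=z)$, and we average over $z$.

\emph{Radon transform.} For $f\in L^2(\Omega)$, let $\mathcal R_af(t)$ be the integral of $f$ over the hyperplane $a\cdot x=t$. With the Fourier kernel $e^{-2\pi irt}$, its transform is $\hat f(ra)$. For uniform $a$, polar coordinates and Plancherel's theorem give
\begin{equation}\label{slice}
\E\int_\R|\hat f(ra)|^2|r|^{d-1}dr=C\|f\|^2 .
\end{equation}
Let $f=1_S$ with $\mu=|S|>0$. Since $d\ge3$, Fourier inversion and the Cauchy--Schwarz inequality give, for every $\rho>0$,
\[
\|\mathcal R_af\|_\infty\le2\rho\mu+C\rho^{1-d/2}\Big(\int|\hat f(ra)|^2|r|^{d-1}dr\Big)^{1/2}.
\]
Take $\rho=y/(4\mu)$ and use \eqref{slice} and Markov's inequality. This gives
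\begin{equation}\label{weak}
\PP(\|\mathcal R_a1_S\|_\infty>y)\le C\mu^{d-1}y^{-d}.
\end{equation}

\emph{Sums of operators.} Let $Q_1,\dots,Q_w$, $w\le k^D$, be an adapted sequence of operators of rank at most $k^D$, with $0\preceq Q_j\preceq\Id$ and $\E[Q_j|\text{past}]\preceq\nu\,\Id$. Then
\begin{equation}\label{chernoff}
\PP\Big(\Big\|\sum_jQ_j\Big\|_{\rm op}>2\nu w+k^{1/4}\Big)\le4k^{2D}e^{-k^{1/4}}.
\end{equation}
To see this, let $\Sigma=\sum_{i<j}Q_i$. Apply the Golden--Thompson inequality on the finite-dimensional span of the ranges, together with $e^{Q_j}\preceq\Id+2Q_j$. This gives
\[
\tr(e^{\Sigma+Q_j}-\Id)\le\tr\big((e^\Sigma-\Id)(\Id+2Q_j)\big)+2\tr Q_j .
\]
By induction, $\E\tr(e^{\sum_jQ_j}-\Id)\le2wk^De^{2\nu w}$, and Markov's inequality yields \eqref{chernoff}.

Now let $\F_j$ be generated by the first $j$ pairs $(a_i,W_i)$. Let $\omega_j:\Omega\to[0,2]$ be any $\F_j$-measurable random functions. For an integer interval $I=(s,t]\subset[1,J]$, define
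\begin{align*}
M_I(x)&=\sum_{j\in I}\omega_{j-1}(x)\,\zeta_j(a_j\cdot x),\\
U_I(x)&=\E[M_I(x)\,|\,\F_s,Z_t].
\end{align*}
Put $\Gamma(w)=(wm^d+mw^d)/L^d$. Note that $\Gamma(w)\ge k^{-dD}$ for $w\ge1$.

\emph{Claim 1.} If $I=(s,t]$ has length $w$ and $S\subset\Omega$ is $\F_s$-measurable, then
\begin{equation}\label{window}
\E\big|\{x\in S:U_I(x)>k\}\big|\le k^{-3/2}\big(\Gamma(w)+\E|S|\big).
\end{equation}

\begin{proof}[Proof of Claim 1]
Condition on $\F_s$, and suppose that $\mu=|S|>0$. Set
\[
y=(w\mu^{d-1})^{1/d},\qquad\rho=L/w .
\]
Call $j\in I$ bad if $\|\mathcal R_{a_j}1_S\|_\infty>y$, and good otherwise. Let $\Pi$ be the projection of $L^2(\R)$ onto the frequencies $|r|\le\rho$. On $S$ write $M_I=M^{\rm bad}+M^{\rm lo}+M^{\rm hi}$. The first sum contains the bad terms. The other two contain the good terms, with $\zeta_j$ replaced by $\Pi\zeta_j$ and by $\zeta_j-\Pi\zeta_j$, respectively.

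By \eqref{weak}, the indices are bad independently, each with probability at most $C/w$. Each term is at most $2$, so $\E e^{M^{\rm bad}(x)}\le C$. A value of $\Pi\zeta_j$ is the inner product of $\zeta_j$ with a function of squared norm $2\rho$. Applying \eqref{subg} term by term gives $\E e^{M^{\rm lo}(x)}\le e^{4\rho w/L}=e^4$. The inequalities of Cauchy--Schwarz, Jensen and Markov now give
\begin{equation}\label{low}
\PP\big(\E[M^{\rm bad}(x)+M^{\rm lo}(x)|Z_t]>k/2\big)\le Ce^{-k/4}.
\end{equation}

Next, $M^{\rm hi}=\sum_j\Theta_j\zeta_j$, where $\Theta_j:V\to L^2(S)$ is zero for bad $j$, and otherwise
\[
(\Theta_jf)(x)=\omega_{j-1}(x)\,(f-\Pi f)(a_j\cdot x).
\]
The operator $\Theta_j$ is determined by $\F_{j-1}$ and $a_j$, and has rank at most $k^D$. For good $j$,
\[
\|\Theta_jf\|^2\le4\int(\mathcal R_{a_j}1_S)\,|f-\Pi f|^2\le4y\|f\|^2 .
\]
For $\varphi\in L^2(S)$, the function $\Theta_j^*\varphi$ is either zero or the projection onto $V$ of $(\Id-\Pi)\mathcal R_{a_j}(\omega_{j-1}\varphi)$. Since $a_j$ is independent of $\F_{j-1}$, \eqref{slice} gives
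\[
\E[\Theta_j\Theta_j^*|\F_{j-1}]\preceq C\rho^{1-d}\,\Id .
\]
Apply \eqref{chernoff} to $Q_j=\Theta_j\Theta_j^*/(4y)$. Outside an event of probability $4k^{2D}e^{-k^{1/4}}$,
\[
\Big\|\sum_{j\in I}\Theta_j\Theta_j^*\Big\|_{\rm op}\le v:=C(w\rho^{1-d}+yk^{1/4}).
\]

Let $\tilde M$ be the sum of $\Theta_j\zeta_j$ over those $j$ for which $\|\sum_{s<i\le j}\Theta_i\Theta_i^*\|_{\rm op}\le v$. This condition does not involve $W_j$. By \eqref{subg}, the product of the factors $\exp(\langle\Theta_j^*\varphi,\zeta_j\rangle-\|\Theta_j^*\varphi\|^2/(2L))$ over these $j$ has mean at most $1$. Hence $\E e^{\langle\varphi,\tilde M\rangle}\le e^{v\|\varphi\|^2/(2L)}$. Moreover $\|M^{\rm hi}-\tilde M\|\le Cw$, and the difference vanishes outside the exceptional event. By \eqref{compress},
\[
\E\|\E[M^{\rm hi}|Z_t]\|^2\le4vm/L+Ck^{4D}e^{-k^{1/4}}.
\]
The two terms of $vm/L$ are controlled by
\[
\frac{mw\rho^{1-d}}L=\frac{mw^d}{L^d},\qquad
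\frac{my}{L}=\Big(\frac{wm^d}{L^d}\Big)^{1/d}\mu^{1-1/d},
\]
and both quantities are at most $\Gamma(w)+\mu$. By Chebyshev's inequality and \eqref{low}, the expected measure in \eqref{window} is at most
\[
Ck^{-7/4}(\Gamma(w)+\mu)+Ck^{4D}e^{-k^{1/4}} .
\]
Since $\Gamma(w)\ge k^{-dD}$, the claim follows for large $k$.
\end{proof}

Call the intervals $((l-1)k^i,lk^i]$ contained in $[1,J]$ the intervals of level $i$. Put $r=2dD+1$, $\lambda_i=k^2r^i$, and
\[
e_i=\sum_{I\text{ of level }i}\E\int_\Omega(U_I-\lambda_i)_+\,dx .
\]

\emph{Claim 2.} $e_i\le D\lambda_D\Gamma(J)$ for $0\le i\le D$.

\begin{proof}[Proof of Claim 2]
At level $0$ we have $|U_I|\le2$, so $e_0=0$. Let $I=(s,t]$ have level $i+1$, and let $I_1,\dots,I_k$ be its consecutive subintervals of length $w=k^i$. Let $S_l^u$ be the set of $x$ for which at least $u$ of the numbers $U_{I_1}(x),\dots,U_{I_l}(x)$ exceed $k$. Then
\[
S_k^{u+1}\subset\bigcup_{l=1}^k\{x\in S_{l-1}^u:U_{I_l}(x)>k\},
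\]
and $S_{l-1}^u$ is determined before $I_l$ begins. Claim 1 gives
\[
\E|S_k^{u+1}|\le k^{-1/2}\big(\Gamma(w)+\E|S_k^u|\big).
\]
Iterating from $S_k^0=\Omega$, we obtain
\begin{equation}\label{sieve}
\E|S_k^r|\le2k^{-1/2}\Gamma(w)+k^{-r/2}|\Omega|\le\Gamma(w).
\end{equation}
Outside $S_k^r$ we have $\sum_l\min\{U_{I_l},\lambda_i\}\le(r-1)\lambda_i+k^2\le\lambda_{i+1}$. Hence, everywhere on $\Omega$,
\begin{equation}\label{dich}
\Big(\sum_lU_{I_l}-\lambda_{i+1}\Big)_+\le\sum_l(U_{I_l}-\lambda_i)_++k\lambda_i1_{S_k^r}.
\end{equation}

The samples after $I_l$ are independent of those up to the end of $I_l$. They can therefore be added to the conditioning in the definition of $U_{I_l}$ without changing it. The enlarged $\sigma$-field contains $\F_s$ and determines $Z_t$. Hence $U_I=\E[\sum_lU_{I_l}|\F_s,Z_t]$. Apply Jensen's inequality, \eqref{sieve} and \eqref{dich}, and sum over the at most $J/(kw)$ intervals $I$. This gives
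\[
e_{i+1}\le e_i+\lambda_i\frac Jw\Gamma(w)\le e_i+\lambda_D\Gamma(J).\qedhere
\]
\end{proof}

\begin{proof}[Completion of the proof]
We now choose the weights. Let $\operatorname{dig}(t)$ be the sum of the base-$k$ digits of $t$, and put
\[
\Lambda_t=1+\epsilon\lambda_D\operatorname{dig}(t).
\]
For $t\le J$ we have $\Lambda_t\le1+Dr^D/k\le2$. Starting from $\omega_0=1$, define
\begin{align*}
q_t(x)&=\E\big[\omega_{t-1}(x)(1+\epsilon\zeta_t(a_t\cdot x))\,\big|\,Z_t\big],\\
\omega_t(x)&=\min\{q_t(x),\Lambda_t\}.
\end{align*}
The likelihood ratio $p_t(x)$ of $Z_t$ under $\PP_x$ against $\PP$ obeys the same recursion without the minimum. Thus $0\le\omega_t\le p_t$.

If $X$ is $\F_{t-1}$-measurable, then $\E[X|Z_{t-1}]=\E[X|Z_{t-1},a_t,W_t]$, so $\E[\E[X|Z_{t-1}]|Z_t]=\E[X|Z_t]$. Since $\omega_{t-1}\le q_{t-1}$, induction on $t>s$ gives
\[
q_t\le\E[\omega_s+\epsilon M_{(s,t]}|Z_t]\le\Lambda_s+\epsilon\,\E[U_{(s,t]}|Z_t].
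\]
Let $k^i$ be the largest power of $k$ dividing $t$, and take $s=t-k^i$. Then $(s,t]$ is an interval of level $i$, and $\Lambda_t=\Lambda_s+\epsilon\lambda_D$. By Jensen's inequality,
\[
\E(q_t-\omega_t)=\E(q_t-\Lambda_t)_+\le\epsilon\,\E(U_{(s,t]}-\lambda_i)_+ .
\]
Different $t$ give different intervals, and $\E q_t=\E\omega_{t-1}$. Summing over $t$ and using Claim 2, we get
\[
\int_\Omega(1-\E\omega_J)\,dx\le\epsilon\sum_{i=1}^De_i\le\epsilon D^2\lambda_D\Gamma(J)\le\Gamma(J).
\]
Finally,
\[
\mathrm{TV}(x)=\E(p_J-1)_+\le\E(p_J-\omega_J)+(\Lambda_J-1),
\]
and $\E p_J=1$. Integration over $\Omega$ proves the theorem.
\end{proof}

\subsection*{Proof of Theorem \ref{th:main}}
\begin{proof}
For $\alpha\le1$ and small $\eta>0$, use Theorem \ref{th:I} with $\ell=\lceil K^{\alpha/d-\eta}\rceil$ and Theorem \ref{th:II} with $\ell=\lceil K^{1-\alpha+2\eta}\rceil$. Both need at most $K^\alpha$ bits. Letting $\eta\to0$ gives the upper bound, which extends to $\alpha>1$ by monotonicity.

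Fix a unit vector $H\in\g$. With $\xm=0$ and $g(0)=\Id$, the laws of the data up to time $T$ for $b=BH$ and $b=-BH$ have relative entropy at most $2nT/\sigma^2$. Pinsker's inequality therefore gives
\begin{equation}\label{trivial}
T^*(m)\ge\sigma^2/C
\end{equation}
for all $m$. This settles the case $\alpha\ge1$.

Let $\alpha<1$ and $0<\beta<\beta_d(\alpha)$. Suppose that an observer with $m=\lceil K^\alpha\rceil$ bits succeeds by time $\sigma^2K^\beta$. For a small $\eta>0$, put
\[
k=\lceil K^\eta\rceil,\quad\tau=\lceil Kk^{-10}\rceil/B,\quad J=\lceil\sigma^2K^\beta/\tau\rceil .
\]
The observer may hold its state, so it also succeeds at time $T=2J\tau$. Note that $2\sigma^2\le T\le K^2/B$. Divide $[0,T]$ into $J$ blocks of length $2\tau$. Identify $\g$ with $\R^d$; simplicity implies $d\ge3$. Let $b=Bx$ with $x$ uniform in $\Omega$, and let $a_1,\dots,a_J$ be independent uniform unit vectors.

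\emph{Step 1: the motion.} The adjoint representation is nontrivial and absolutely irreducible. For a unit vector $a$, Schur's orthogonality relations for the Haar probability measure give
\[
\int_G\big(1-\langle H,\Ad_ga\rangle\big)\Ad_gv\,dg=-\frac{\langle a,v\rangle}{d}H=:\mathcal M_av .
\]
The weight in the integral is a probability density. By Carath\'eodory's theorem, $\mathcal M_a$ is a convex combination of at most $d^2+1$ maps $\Ad_{g_i}$.

Consider a loop $R$ in $G$, based at $\Id$ and of duration $1/(B\lceil K\rceil^4)$, that rests at the points $g_i$ for times proportional to their weights. Let it spend a fraction $K^{-4}$ of its duration travelling between them. Its speed is $O(BK^8)$, and the mean of $\Ad_R$ over it is $\mathcal M_a+O(K^{-4})$. We choose the loop to be constant in $a$ on the cells of a fine finite partition of the sphere, which makes it measurable in $a$.

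Let $R(t)$ repeat the loop for $a_j$ during the first half of block $j$, and the loop for $-a_j$ during the second half. Extend $R$ with period $T$. Take $\xm=R^{-1}\dot R$ and $g(0)=\Id$. Then $\|\xi\|\le CBK^8$, and $h=gR^{-1}$ satisfies
\[
\dot h=-h\,\Ad_Rb .
\]
Over one loop, the propagator of this equation is within $O(K^{-8})$ of that of the averaged equation. The propagators are orthogonal, so these errors add. There are $O(K^6)$ loops in $[0,T]$. Hence, at time $t$ after the start of block $j$,
\begin{equation}\label{tone}
h=\exp\big(\Delta(t)B(a_j\cdot x)H/d\big)+O(K^{-2}),
\end{equation}
where $\Delta(t)=\min\{t,2\tau-t\}$.

\emph{Step 2: excitation.} A window of length $\sigma^2$ contains on the order of $k^{10}$ whole blocks, and their indices are distinct modulo $J$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the mean of $a_ja_j^T$ over the blocks of every such window is $\Id/d+o(1)$. If $[s,s+\theta]$ lies in one half of block $j$, then
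\[
\Big\|\frac1\theta\int_s^{s+\theta}\Ad_Rv\,dr\Big\|=\frac{|\langle a_j,v\rangle|}{d}+o(1)\|v\| .
\]
The other values of $s$ form a fraction $o(1)$ of the window. The root mean square of the left side is thus at least $(d^{-3/2}-o(1))\|v\|$. Since $\|\dot h\|\le B$, replacing $R$ by $g=hR$ changes the left side by at most $B\theta\|v\|=\gamma\|v\|/2$. As $d^{-3/2}\ge2\gamma$, Assumption \ref{as:PE} holds for all $x$ with probability $1-o(1)$.

The observer therefore succeeds on our random instance with probability at least $2/3-o(1)$. Fix a value of its seed for which this remains true.

\emph{Step 3: reduction to Theorem \ref{th:radon}.} Let $P_H$ be the orthogonal projection onto $\ker H$. On block $j$, define $W_j$ by
\[
dW_j=\sigma^{-1}(dY\,R^{-1}-P_H\,dt).
\]
Given $x$ and the $a_i$, the $W_j$ are independent standard Brownian motions with drift $\sigma^{-1}(h-P_H)$. The data of block $j$ are a function of $(a_j,W_j)$. So the state of the observer after block $j$ has the form $Z_j=f_j(Z_{j-1},a_j,W_j)$.

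Let $N=\lceil K^3\rceil$. For $u\in N^{-1}\mathbb Z\cap[-1,1]$, put
\[
\psi_u(t)=\sigma^{-1}\big(\exp(\Delta(t)BuH/d)-P_H\big),\quad0\le t\le2\tau .
\]
Replace the drift on block $j$ by $\psi_u$ with $u=\lfloor Na_j\cdot x\rfloor/N$. By \eqref{tone}, the relative entropy between the old and the new law is $O(TK^{-4}/\sigma^2)=o(1)$.

Let $\PP$ be the law under which the $W_j$ have no drift and are independent of the $a_j$. With respect to $\PP$, the new law of block $j$ has density $\exp(X_u-\varsigma^2/2)$, where
\[
X_u=\int\langle\psi_u,dW_j\rangle,\qquad\varsigma^2=\frac{2\tau\operatorname{rank}H}{\sigma^2}=O(k^{-10}).
\]
Let $\phi(X_u)$ be this density with $X_u$ clipped to $[-\epsilon/5,\epsilon/5]$, where $\epsilon=k^{-4}$. Define
\[
\zeta_j(z)=\epsilon^{-1}\big(\phi(X_u)-\E\phi(X_u)\big),\quad z\in[u,u+1/N),
\]
and $\zeta_j=0$ elsewhere. Then $|\zeta_j|\le1$. Since $\epsilon/\varsigma\ge k/C$, the density $1+\epsilon\zeta_j(a_j\cdot x)$ differs from $\exp(X_u-\varsigma^2/2)$ by at most $Ce^{-k^2/C}$ in $L^1(\PP)$. Consequently the true law of $(a_j,W_j)_{j\le J}$ is within $o(1)$ of $\PP_x$ in total variation, uniformly in $x$.

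It remains to check \eqref{subg}. The entries of $\sigma\psi_u(t)$ are fixed linear combinations of the functions $e^{i\chi Bu\Delta(t)/d}$, where $i\chi$ runs through the nonzero eigenvalues of $H$. As $u$ runs through $N^{-1}\mathbb Z$, these are the Fourier modes in the variable $\Delta$ for the period $2\pi dN/(|\chi|B)$, which exceeds $\tau$. Parseval's identity on each half of the block gives
\begin{equation}\label{bessel}
\frac1N\sum_u\langle\psi_u,\varphi\rangle^2\le\frac{C}{B\sigma^2}\|\varphi\|^2=\frac CK\|\varphi\|^2
\end{equation}
for all $\varphi\in L^2([0,2\tau];\R^{n\times n})$. The function $\phi$ is $2$-Lipschitz. By \eqref{bessel}, $\langle f,\zeta_j\rangle$ is a Lipschitz function of the standard Gaussian coordinates of $dW_j$ in the span of the $\psi_u$, with squared constant at most $C\|f\|^2/(\epsilon^2K)$. A centered $\Lambda$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\E e^F\le e^{\Lambda^2/2}$ \cite[Theorem 5.5]{BLM}. Hence \eqref{subg} holds with $L=Kk^{-9}$.

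\emph{Step 4: conclusion.} Theorem \ref{th:radon} applies with $D=\lceil4/\eta\rceil$. Since $J=O(K^\beta k^{10})$,
\[
\frac{Jm^d+mJ^d}{L^d}\le Ck^{19d}\big(K^{\beta-d(1-\alpha)}+K^{\alpha-d(1-\beta)}\big).
\]
Both exponents of $K$ are negative because $\beta<\beta_d(\alpha)$. For small $\eta$ the right side tends to $0$. Thus the success probability is within $o(1)$ of its value when the data have law $\PP$. Under $\PP$ the estimate is independent of $x$, so that value is at most $\delta^d\le1/8$. This contradicts Step 2.
\end{proof}

\subsection*{Proof of Proposition \ref{pr:torus}}
\begin{proof}
A torus is block diagonal, with planar rotations as its nontrivial blocks, in a suitable orthonormal basis. Apply Observer I with $d=1$ and accuracy $\delta/\sqrt n$ to each planar block. With $\ell=\lceil K^{\min\{\alpha,1\}-\eta}\rceil$, this gives the upper bound.

For the lower bound, \eqref{trivial} lets us assume $\alpha<1$. Let $0<\beta<1-\alpha$, and take $k,\tau,J,\epsilon,L$ as in the preceding proof. Let the unit vector $H$ generate a circle in $G$. Put $\xm=0$, $g(0)=\Id$ and $b=-BuH$, where $u$ is uniform on the grid
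\[
\{u\in[-1,1]:\exp(\tau BuH)=\Id\}.
\]
This grid has on the order of $B\tau$ points. Given $u$, the blocks of length $\tau$ are independent and identically distributed, and we use $J$ of them. With $\psi_u(t)=\sigma^{-1}(e^{tBuH}-P_H)$, Parseval's identity gives \eqref{bessel} with the left side replaced by the mean over the grid. Clipping as in Step 3 gives $\zeta_j$ satisfying \eqref{subg} in $L^2$ of the grid, and laws $\PP_u$ within $o(1)$ of the true ones.

We now argue as in \cite{Shamir}. Put $X_j(u)=\E[\zeta_j(u)|Z_{j-1},Z_j]$. By the chain rule, the relative entropy of the law of $(Z_1,\dots,Z_J)$ under $\PP$ with respect to its law under $\PP_u$ is
\[
-\sum_j\E\log(1+\epsilon X_j(u))\le\epsilon^2\sum_j\E X_j(u)^2 .
\]
By \eqref{compress}, applied conditionally on $Z_{j-1}$, its mean over $u$ is at most $2\epsilon^2Jm/L$. For small $\eta$ this tends to $0$. By Pinsker's inequality, the success probability at time $J\tau\ge\sigma^2K^\beta$ is at most $\delta+o(1)<2/3$.
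\end{proof}

\end{document}
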